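# Finite-Time Steady-State Policy Synthesis: A Tight Quadratic Bound for Stationary Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A steady-state specification constrains the long-run frequencies of an agent in a Markov Decision Process (MDP), but it does not say how long the long run is. We determine this time, in the worst case, for stationary (memoryless, randomized) policies. Suppose that from each state some policy with arbitrary memory meets $m$ bounded average constraints in expectation over $H$ steps. We prove that for every $\varepsilon$ there is one stationary policy which, from every state and with probability $1-\delta$, meets all of them within $\varepsilon$ at all times after $O(H^2\varepsilon^{-2}\log(2m/\delta))$ steps. The bound is independent of the number of states and requires no ergodicity or connectivity. For $H,m\ge 8$ and small $\varepsilon,\delta$, it is optimal up to a constant factor. In finite MDPs, linear programming attains it in time polynomial in the input size and $H$, except that the number of states enters the logarithm. The same policy can also enforce recurring reachability deadlines, stretched by roughly a factor $H$. Finally, it is **NP-hard** to improve the exponent 2, even on instances where a stationary policy needs only $H$ steps.

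## 1 Introduction

Steady-State Policy Synthesis (SSPS) asks for a stationary policy whose limiting frequencies lie in prescribed intervals and whose average reward is large [Velasquez, 2019]. Such a policy is a lookup table, and its guarantee does not depend on the initial state. Velasquez obtains this independence by adding flow constraints to a linear program, which force the induced Markov chain to be strongly connected.

A guarantee about the limit says nothing about a mission of finite length. The connecting flows may be arbitrarily small, so the policy may violate its specification for an arbitrarily long time. Verifiable control calls for a time after which the observed frequencies are correct, wherever the agent starts. It also calls for temporal requirements on the same policy. The latter problem is left open in [Velasquez, 2019], because coupling the two kinds of constraints appears to need a non-convex program.

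We compare stationary policies with a generous benchmark. Call a specification *$H$-feasible* if from each state there is a policy that meets it in expectation over $H$ steps. These policies may use unlimited memory, and those for different starting states need not agree anywhere. Up to the tolerance, this condition is necessary for any controller to meet the specification by time $H$ from all states. We prove three groups of results.

1. **Existence.** Every $H$-feasible specification with $m$ average constraints is met within $\varepsilon$ by one stationary policy, from all states and with probability $1-\delta$, after $\lceil 100H^2\varepsilon^{-2}\ln(2m/\delta)\rceil$ steps (Theorem 1). No other property of the MDP enters the bound, and it holds even for countably many states.

2. **Synthesis.** In an MDP with $n$ states, $n$ linear programs and one linear system give such a policy, with $m\sqrt n$ in place of $m$ (Theorem 2). Both theorems also cover deadlines of the form "from every state, visit $G$ within $H$ steps with probability at least $p$". The stationary policy visits $G$ with high probability within $H^2/p$ steps, up to constant and logarithmic factors. For this fragment, and at this cost, the non-convex coupling can be avoided.

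3. **Optimality.** For $H,m\ge8$ and small $\varepsilon,\delta$, the bound in the first item is tight up to a constant factor (Theorem 3). Moreover, it is **NP-hard** to distinguish instances where a stationary policy needs at most $H$ steps from those where all need more than $H^{2-\gamma}$, for any fixed $\gamma>0$ (Theorem 4).

A controller with memory can correct the error it has accumulated. A stationary controller cannot see that error, but the error it is *about to* accumulate is a function of the current state. Our main argument shows that correcting this future error is enough.

Sections 2 and 3 give definitions and earlier work. Section 4 formulates the problem and the linear programs. Section 5 constructs the policies, and Section 6 proves the lower bounds. Sections 7 and 8 discuss limitations and conclude.

## 2 Preliminaries

**Definition 1** (MDP). *An MDP $\mathcal M=(S,A,T,R)$ has a finite or countable state set $S$, a finite nonempty action set $A(s)$ at each state, transition probabilities $T(s'|s,a)$, and rewards $R(s,a)\in[0,1]$. A transition is a triple $e=(s,a,s')$ with $T(s'|s,a)>0$. The transitions leaving and entering a state $y$ form the sets $\mathrm{Out}(y)$ and $\mathrm{In}(y)$.*

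We write $e_t=(s_t,a_t,s_{t+1})$, $t\ge0$, for the transitions of a run. A *general* policy draws each action from a distribution that depends on the whole history. A *stationary* policy draws it from $\pi(\cdot|s_t)$. The law of the run from $s$ is denoted by $\Pr^\pi_s$. In algorithmic statements $S$ is finite, $n=|S|$, and all data are rational.

**Definition 2** (Specification). *A specification $\Phi$ is a list of $m\ge1$ constraints. Constraint $i$ is either an average constraint, given by a function $f_i$ from transitions to $[-1,1]$, or a deadline constraint, given by a set $G_i\subseteq S$ and a number $p_i\in(0,1]$.*

An average constraint asks that the time average of $f_i$ be at most zero. The steady-state specification $(L,[l,u])$ of [Velasquez, 2019] asks that the frequency of $L\subseteq S$ lie in $[l,u]$. It corresponds to the two functions $\mathbf 1[s'\in L]-u$ and $l-\mathbf 1[s'\in L]$. A reward target $\rho\in[0,1]$ corresponds to $\rho-R(s,a)$.

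**Definition 3** (Settling Time). *The settling time $N_\pi(\varepsilon,\delta)$ of a policy $\pi$ is the least integer $N\ge1$ such that, for every state $s$,*

$$\Pr{}_s^\pi\Big[\ \frac1{N'}\sum_{t<N'}f_i(e_t)\le\varepsilon\ \text{ for all }N'\ge N\text{ and all average constraints }i\ \Big]\ge1-\delta .$$

*It is infinite if there is no such $N$.*

For a stationary policy, the Markov property extends this guarantee to windows that begin at any time, conditionally on any past.

## 3 Related Work

Steady-state control was introduced for ergodic MDPs in [Akshay *et al.*, 2013]. It was extended to strongly connected MDPs in [Velasquez, 2019] and to classes of stationary policies in multichain MDPs in [Atia *et al.*, 2021]. Policies with memory can handle multiple long-run averages [Brázdil *et al.*, 2014], also together with Linear Temporal Logic [Křetínský, 2021]. These guarantees concern the limit. Exponential concentration of frequencies is known [Glynn and Ormoneit, 2002; Mannor and Tsitsiklis, 2005], with constants that depend on the chain or the model.

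Klaška *et al.* [2024a; 2024b] point out that steady-state policies can behave badly over bounded windows. They prove that optimizing this behavior is **NP-hard** and give gradient methods without approximation guarantees. Bordais *et al.* [2022] study bounded-horizon probabilistic formulas that must hold throughout a run. For their logic, stationary synthesis is in **PSPACE** and general synthesis is undecidable. Gan and Mandal [2026] constrain the subprocesses of an MDP. They show that stationary policies can be suboptimal and are **NP-hard** to optimize approximately, and they turn to policies with memory. We keep the policy stationary and ask how much longer the horizon must be.

The closest quantitative results concern mixing. Adding memory to a Markov chain reduces its mixing time at most to its square root, up to logarithmic factors [Chen *et al.*, 1999]. A connected undirected graph of diameter $D$ carries a chain with mixing time $O(D^2\varepsilon^{-1}\log n)$ whose stationary distribution is $\varepsilon$-close to uniform, and other targets are treated similarly [Olesker-Taylor and Zanetti, 2021]. Our setting allows directed and stochastic dynamics in which no policy mixes at all, and Theorem 1 has no dependence on $n$.

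Several of our tools are classical. The nearest-point rule is modeled on approachability [Blackwell, 1956], whose MDP versions steer by the accumulated past [Shimkin and Shwartz, 1993]. Letting each state respond to the behavior of the others recalls consistent planning [Strotz, 1955]. Lemma 3 is related to path comparison for Markov chains [Diaconis and Stroock, 1991]. Normalizing an occupation measure to obtain a policy is standard [Derman, 1970].

## 4 Finite-Time Steady-State Policy Synthesis

Consider two states, where the agent may stay for a reward or switch for none, and require each state to have frequency $1/2$. Switching with any probability $\xi>0$ meets the specification in the limit. Maximizing reward drives $\xi$ toward zero, and the agent then remains in its initial state for about $1/\xi$ steps. To rule this out, the horizon has to be part of the problem.

**Definition 4** ($H$-Feasibility). *Let $H\ge1$ be an integer. A specification is $H$-feasible if for every state $s$ there is a general policy $\sigma_s$ whose run from $s$ satisfies*

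$$\mathbb E\sum_{t<H}f_i(e_t)\le0\qquad\text{and}\qquad\Pr[\,s_t\in G_j\text{ for some }1\le t\le H\,]\ge p_j$$

*for all average constraints $i$ and all deadline constraints $j$.*

With memory, one can restart every $H$ steps with the policy $\sigma_s$ of the current state. The block sums lie in $[-H,H]$ and have nonpositive conditional mean. The maximal Azuma–Hoeffding inequality then gives settling time $O(H\varepsilon^{-2}\log(2m/\delta))$. Our problem is to find a stationary policy with small settling time under the same hypothesis.

A second example suggests why this is possible. Let the state contain a word of signs. The system adds the first sign to a running total and erases it, the agent then adds $-1$, $0$ or $1$, and these moves alternate. The total should stay near zero. An agent with memory cancels the sign just erased. A stationary agent no longer sees that sign, but it can cancel the next one in advance.

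We use Definition 4 only through the following program, one copy for each starting state $s$. Its variables are $x_t(y,a)\ge0$ and, for each deadline $j$, flows $z^j_t(e)$, where $0\le t<H$. For $e=(y,a,y')$ we abbreviate $x_t(e)=x_t(y,a)T(y'|y,a)$, and we set $z^j_H=0$.

$$
\begin{aligned}
&(i)&&\sum_{e\in \mathrm{Out}(y)}x_0(e)=\mathbf 1[y=s]&&\forall y\\
&(ii)&&\sum_{e\in \mathrm{Out}(y)}x_t(e)=\sum_{e\in \mathrm{In}(y)}x_{t-1}(e)&&\forall y,\ 1\le t<H\\
&(iii)&&\sum_{t<H}\sum_e x_t(e)f_i(e)\le0&&\forall\text{ average constraints }i\\
&(iv)&&0\le z^j_t(e)\le x_t(e)&&\forall j,e,\ t<H\\
&(v)&&\sum_e z^j_0(e)=p_j&&\forall j\\
&(vi)&&\sum_{e\in \mathrm{Out}(y)}z^j_t(e)=\mathbf 1[y\notin G_j]\sum_{e\in \mathrm{In}(y)}z^j_{t-1}(e)&&\forall j,y,\ 1\le t\le H
\end{aligned}\tag{1}
$$

As in [Velasquez, 2019], the occupation variables serve as capacities for flows. Here each flow has a prescribed value and must arrive by time $H$. We call a solution a *plan* from $s$.

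**Lemma 1.** *If $\Phi$ is $H$-feasible, then every state has a plan.*

*Proof.* Let $x_t$ be the law of $(s_t,a_t)$ under $\sigma_s$. This gives $(i)$–$(iii)$. For a deadline $j$, let $\tau=\min\{t\ge1:s_t\in G_j\}$ and put

$$z^j_t(e)=p_j\Pr[e_t=e,\ t<\tau\le H]\,/\,\Pr[\tau\le H].$$

Constraints $(iv)$ and $(v)$ are immediate. For $t\ge1$, the event $s_t\in G_j$ implies $\tau\le t$, and the event $s_t\notin G_j$ implies $\tau\ne t$. This gives $(vi)$. □

## 5 From Plans to a Stationary Policy

Throughout this section we fix a plan $x^s$ from every state $s$. Its distribution at time $H$ is $P(s,y)=\sum_{e\in\mathrm{In}(y)}x^s_{H-1}(e)$.

Give each average constraint a tolerance $\varepsilon_i\in(0,1]$. For each constraint we define a number $q_i$, a function $b_i$ of the transition $e=(y,a,y')$, and a failure event $\mathrm{Miss}_i(N)$.

| Constraint | $q_i$ | $b_i(e)$ | $\mathrm{Miss}_i(N)$ |
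|---|---|---|---|
| Average | $\varepsilon_i^2$ | $\dfrac{\varepsilon_i}{36H^2}\Big(f_i(e)-\dfrac{\varepsilon_i}2\Big)$ | $\sum_{t<N'}f_i(e_t)>\varepsilon_iN'$ for some $N'\ge N$ |
| Deadline | $p_i$ | $\dfrac1{36H}\Big(\dfrac{p_i}{2H}-\mathbf 1[y'\in G_i]\Big)$ | $s_1,\dots,s_N\notin G_i$ |

Put $q=\min_iq_i$, $\kappa_i=q_i/(72H)$ and $\kappa=q/(72H)$. For a bounded function $v:S\to[0,\infty)$, let

$$Q_iv(y,a)=\sum_{y'}T(y'|y,a)\,\big(1+b_i(y,a,y')\big)\big(1+v(y')\big)-1 .$$

**Definition 5** (Certificate). *A bounded function $v:S\to[0,\infty)$ certifies constraint $i$ for a stationary policy $\pi$ if $\sum_a\pi(a|y)\,Q_iv(y,a)\le v(y)$ for all states $y$.*

**Lemma 2.** *If $v_i$ certifies constraint $i$ for $\pi$, then for all $s$ and $N\ge1$,*

$$\Pr{}^\pi_s[\mathrm{Miss}_i(N)]\le\big(1+v_i(s)\big)\exp\Big(-\frac{q_iN}{100H^2}\Big).\tag{2}$$

*Proof.* Note that $|b_i|\le1/24$. Let $Y_k=\prod_{t<k}(1+b_i(e_t))$. By Definition 5, $(1+v_i(s_k))Y_k$ is a nonnegative supermartingale. The maximal inequality [Ville, 1939] gives $\Pr[\sup_kY_k\ge c]\le(1+v_i(s))/c$ for $c>0$.

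It suffices to show that on $\mathrm{Miss}_i(N)$ there is $N'\ge N$ with $\ln Y_{N'}\ge q_iN'/(83H^2)$. We use $\ln(1+b)\ge b-b^2$ for $|b|\le1/2$. For an average constraint violated at time $N'$,

$$\ln Y_{N'}\ge N'\Big(\frac{\varepsilon_i^2}{72H^2}-\frac{\varepsilon_i^2}{576H^4}\Big)\ge\frac{q_iN'}{83H^2}.$$

For a missed deadline, each of the first $N$ factors equals $1+p_i/(72H^2)$, and the bound holds with $N'=N$. □

To construct certificates we need the following inequality about a single path. Variation of $v$ along the path can spoil the cancellation among the $B_t$, but it also produces a negative quadratic term, which absorbs most of the damage.

**Lemma 3.** *Let $v_0,\dots,v_H\ge0$, and let $B_0,\dots,B_{H-1}$ be real numbers with $Z=\sum_t|B_t|\le1/(4H)$. Then*

$$\sum_{t<H}v_t\big[(1+B_t)(1+v_{t+1})-(1+v_t)\big]\le\frac{v_H^2-v_0^2}2+v_0(1+v_0)\sum_{t<H}B_t+HZ^2(1+2v_0)^2 .$$

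*Proof.* Put $d_t=v_{t+1}-v_t$ and $\Lambda=\sum_t|d_t|$. The $t$-th summand on the left is $v_td_t+B_tv_t(1+v_{t+1})$. By the Cauchy–Schwarz inequality,

$$\sum_tv_td_t=\frac{v_H^2-v_0^2}2-\frac12\sum_td_t^2\le\frac{v_H^2-v_0^2}2-\frac{\Lambda^2}{2H}.$$

Every $v_t$ is within $\Lambda$ of $v_0$, so

$$|v_t(1+v_{t+1})-v_0(1+v_0)|\le\Lambda(1+2v_0)+\Lambda^2 .$$

Hence the left side of the claim exceeds the first two terms on its right by at most

$$-\frac{\Lambda^2}{2H}+Z\Lambda^2+Z\Lambda(1+2v_0)\le-\frac{\Lambda^2}{4H}+Z\Lambda(1+2v_0)\le HZ^2(1+2v_0)^2 .\qquad\square$$

**Lemma 4.** *For every state $s$, constraint $i$ and bounded $v:S\to[0,\infty)$,*

$$2\sum_{t,y,a}x^s_t(y,a)\,v(y)\big(Q_iv(y,a)-v(y)\big)\le\sum_yP(s,y)v(y)^2-(1+\kappa_i)v(s)^2+\frac{\kappa_i}4 .\tag{3}$$

*Proof.* We construct a random path $e_0,\dots,e_{H-1}$ from $s$ with $\Pr[e_t=e]=x^s_t(e)$, together with random numbers $B_t\ge b_i(e_t)$. With $Z=\sum_t|B_t|$, they will satisfy

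$$Z\le\frac1{24H},\qquad\mathbb E\sum_tB_t\le-\kappa_i,\qquad H\,\mathbb EZ^2\le\frac{\kappa_i}8 .\tag{4}$$

*Average constraints.* At time $t$ in state $y$, choose $e\in\mathrm{Out}(y)$ with probability proportional to $x^s_t(e)$. Constraints $(i)$ and $(ii)$ give the required marginals. Take $B_t=b_i(e_t)$. Then $Z\le\varepsilon_i/(24H)$, which gives the first and third parts of (4). The second follows from $(iii)$.

*Deadline constraints.* Flag the path at time $0$ with probability $p_i$. A flagged path chooses its next transition proportionally to $z^i_t(e)$, and an unflagged path proportionally to $x^s_t(e)-z^i_t(e)$. The flag is dropped by the first transition that ends in $G_i$.

By induction on $t$, using (1), the path takes $e$ at time $t$ while flagged with probability $z^i_t(e)$, and while unflagged with probability $x^s_t(e)-z^i_t(e)$. Constraint $(vi)$ at $t=H$ shows that no flag survives.

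Let $I_t$ indicate that $e_t$ drops the flag. Then $I=\sum_tI_t$ is a Bernoulli variable with mean $p_i$. Take $B_t=(p_i/(2H)-I_t)/(36H)\ge b_i(e_t)$. We have $\mathbb E\sum_tB_t=-\kappa_i$ and $Z\le(p_i/2+I)/(36H)$. Since $\mathbb E(p_i/2+I)^2\le9p_i/4$, (4) follows.

In both cases put $v_t=v(s_t)$. Because of the marginals, half the left side of (3) equals

$$\mathbb E\sum_tv_t\big[(1+b_i(e_t))(1+v_{t+1})-(1+v_t)\big].$$

Replacing $b_i(e_t)$ by $B_t$ cannot decrease this quantity. By Lemma 3 and (4), it is at most

$$\frac{\mathbb Ev_H^2-v_0^2}2-\kappa_iv_0(1+v_0)+\frac{\kappa_i}8\big(1+4v_0(1+v_0)\big)\le\frac12\Big(\mathbb Ev_H^2-(1+\kappa_i)v_0^2+\frac{\kappa_i}4\Big).\qquad\square$$

We can now prove the main result. All norms are Euclidean.

**Theorem 1.** *Let $S$ be finite or countable, and suppose that every state has a plan, as is the case when $\Phi$ is $H$-feasible. For any tolerances, there is a stationary policy $\pi$ satisfying (2) for all $i$, $s$ and $N$, with certificates such that*

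$$\sum_iv_i(s)^2\le\frac1{4q}\sum_iq_i\qquad\text{for every state }s.$$

*In particular, if $\Phi$ consists of $m$ average constraints and $\varepsilon\in(0,1]$, then some stationary policy has*

$$N_\pi(\varepsilon,\delta)\le\Big\lceil\frac{100H^2}{\varepsilon^2}\ln\frac{2m}\delta\Big\rceil\qquad\text{for all }\delta\in(0,1).$$

*Proof.* Let $r>0$ be given by $r^2=\sum_iq_i/(4q)$. Let $\mathcal V$ be the set of maps $v:S\to[0,\infty)^m$ with $\|v(y)\|\le2r$ for all $y$. It is convex, and it is compact and metrizable in the product topology.

For $v\in\mathcal V$, write $Qv(y,a)=(Q_iv_i(y,a))_{i\le m}$ and consider the closed convex set

$$C_v(y)=\mathrm{conv}\{Qv(y,a):a\in A(y)\}+[0,\infty)^m .$$

Let $v^*(y)$ be its unique point of least norm. This point is nonnegative, since raising a negative coordinate to zero stays in the set and reduces the norm. Define $\Psi v(y)=v^*(y)$ if $\|v^*(y)\|\le2r$. Otherwise let $\Psi v(y)$ be $v^*(y)$ scaled down to norm $2r$.

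Each $Qv(y,a)$ is continuous in $v$ by dominated convergence. The least-norm point depends continuously on these finitely many vectors. Thus $\Psi:\mathcal V\to\mathcal V$ is continuous, and the Schauder–Tychonoff theorem gives a fixed point $v$. For finite $S$, Brouwer's theorem suffices.

The least-norm property gives $\langle v^*(y),Qv(y,a)\rangle\ge\|v^*(y)\|^2$ for every action $a$. Since $v(y)=\theta v^*(y)$ for some $\theta\in(0,1]$ depending on $y$,

$$\langle v(y),\,Qv(y,a)-v(y)\rangle\ge(\theta-\theta^2)\|v^*(y)\|^2\ge0\qquad\text{for all }y,a.\tag{5}$$

Apply Lemma 4 to each coordinate $v_i$ and sum over $i$. By (5), the sum of the left sides is nonnegative, whichever actions the plan uses. With $M=\sup_y\|v(y)\|$ we obtain

$$(1+\kappa)\|v(s)\|^2\le M^2+\frac14\sum_i\kappa_i\qquad\text{for all }s.$$

Taking the supremum over $s$ gives $M^2\le\sum_i\kappa_i/(4\kappa)=r^2$.

In particular, no vector was scaled down, so $v(y)\in C_v(y)$ for every $y$. There is therefore a distribution $\pi(\cdot|y)$ with $v(y)\ge\sum_a\pi(a|y)Qv(y,a)$ in every coordinate. Each $v_i$ certifies constraint $i$ for this policy, and Lemma 2 applies.

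For the last statement, take all tolerances equal to $\varepsilon$. Then $r=\sqrt m/2$, so $\sum_i(1+v_i(s))\le m+r\sqrt m\le2m$. A union bound completes the proof. □

The fixed point need not be easy to compute. For an efficient construction we average the plans with suitable weights. Let $\nu$ be a distribution of full support on a finite state set. Define the row vector $\mu$ and the policy $\pi$ by

$$(1+\kappa)\mu=\mu P+\kappa\nu,\qquad\bar x(y,a)=\sum_s\mu(s)\sum_{t<H}x^s_t(y,a),\qquad\pi(a|y)=\frac{\bar x(y,a)}{\sum_{a'}\bar x(y,a')}.\tag{6}$$

The first equation has the unique solution $\mu=\kappa\sum_{k\ge0}(1+\kappa)^{-k-1}\nu P^k$, a distribution of full support. The denominator in (6) is at least $\mu(y)$, so $\pi$ is well defined.

**Theorem 2.** *Let $S$ be finite, and suppose that every state has a plan. The policy (6) is computable in time polynomial in $H$ and the size of the input, including $\nu$ and the tolerances. It satisfies (2) for all $i$, $s$ and $N$, with certificates such that*

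$$\sum_s\nu(s)v_i(s)^2\le\frac{q_i}{4q}.$$

*In particular, let $\Phi$ consist of $m$ average constraints with tolerance $\varepsilon$, and let $\nu$ be the mean of the uniform distribution and any given distribution $\beta$. Then*

$$N_\pi(\varepsilon,\delta)\le\Big\lceil\frac{100H^2}{\varepsilon^2}\ln\frac{2m\sqrt n}\delta\Big\rceil\qquad\text{for all }\delta\in(0,1).$$

*For a run whose initial state is drawn from $\beta$, the factor $\sqrt n$ can be omitted.*

*Proof.* The computation consists of $n$ copies of (1) and one linear system.

Fix $i$ and a number $U>0$ with $U^2>q_i/(4q\min_s\nu(s))$. By Brouwer's theorem there is $v:S\to[0,U]$ such that, for all $y$,

$$v(y)=\min\Big\{U,\ \max\Big\{0,\ \sum_a\pi(a|y)Q_iv(y,a)\Big\}\Big\}.$$

If $v(y)>0$, then $\sum_a\pi(a|y)Q_iv(y,a)\ge v(y)$. By the definition of $\pi$, it follows that

$$\sum_{y,a}\bar x(y,a)\,v(y)\big(Q_iv(y,a)-v(y)\big)\ge0 .$$

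Now average (3) over $s$ with weights $\mu(s)$. Writing $\mu(v^2)=\sum_s\mu(s)v(s)^2$ and using (6), we get

$$0\le(\mu P)(v^2)-(1+\kappa_i)\mu(v^2)+\frac{\kappa_i}4=(\kappa-\kappa_i)\mu(v^2)-\kappa\,\nu(v^2)+\frac{\kappa_i}4 .$$

Since $\kappa\le\kappa_i$, this gives $\nu(v^2)\le q_i/(4q)$. Hence $v<U$ everywhere, so $v$ is a certificate and Lemma 2 applies.

In the special case, $\nu(s)\ge1/(2n)$ gives $1+v_i(s)\le2\sqrt n$. Also $\nu\ge\beta/2$ gives $\beta(v_i^2)\le1/2$, so the mean of $1+v_i$ under $\beta$ is at most $2$. A union bound gives both claims. □

To optimize reward, treat the target $\rho$ as a variable in $(iii)$, maximize it for each $s$, and keep the smallest optimum. This value is at least every $H$-feasible target.

SSPS also asks for an irreducible chain. In a finite, strongly connected MDP, this can be added to either theorem without changing (2). Let $K$ bound all values $1+v_i(s)$, and play a uniformly random action with probability $\xi=q/(1000KH^2)$ at each step. The process in Lemma 2, divided by $(1+2\xi K)^k$, is still a supermartingale. The loss in the exponent is covered by $1/83-1/100>1/500$.

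The first corollary shows that every solvable SSPS instance has an approximate solution with a finite-time guarantee. An MDP has *diameter* at most $D$ if, for all states $s$ and $y$, some policy reaches $y$ from $s$ in expected time at most $D$.

**Corollary 1.** *Let a finite MDP have diameter at most $D$, where $D\ge1$. Suppose that some stationary policy $\pi^*$ has a stationary distribution under which $m$ average constraints hold. For every $\varepsilon\in(0,1]$, some stationary policy has $N_\pi(\varepsilon,\delta)=O(D^2\varepsilon^{-4}\log(2m/\delta))$.*

*Proof.* From any state, draw $y$ from that distribution, travel to $y$ in a time $\tau$ with $\mathbb E\tau\le D$, and then follow $\pi^*$. The sum of $f_i$ over the first $H$ steps exceeds its sum over the $H$ steps after arrival by at most $2\tau$. Its expectation is therefore at most $2D$. For $H=\lceil4D/\varepsilon\rceil$, the constraints $\frac23(f_i-\varepsilon/2)$ are $H$-feasible. Apply Theorem 1 with tolerance $\varepsilon/3$. □

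The second corollary compares our algorithm with the best controller of any kind.

**Corollary 2.** *Consider $m$ average constraints in a finite MDP, and let $0<\delta\le\varepsilon\le1/2$. Suppose that some general policy has $(\varepsilon,\delta)$-settling time $N^*<\infty$. In time polynomial in the input size and $N^*$, one can find a stationary policy with*

$$N_\pi(3\varepsilon,\delta)=O\big((N^*)^2\varepsilon^{-2}\log(2mn/\delta)\big).$$

*Proof.* From each state, the expected average of $f_i$ over $N^*$ steps is at most $\varepsilon+\delta\le2\varepsilon$. So the constraints $(f_i-2\varepsilon)/2$ are $N^*$-feasible. Try $H=1,2,\dots$ until every state has a plan for them, and apply Theorem 2 with tolerance $\varepsilon/2$. □

## 6 Complexity

We now show that the square is unavoidable, first for existence and then for computation. Both proofs use the fact that a Markov chain crosses a corridor slowly when traffic in the two directions cannot be separated.

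Consider a finite irreducible chain with stationary distribution $\mu$, whose states are partitioned into $V_0,\dots,V_\ell$. Suppose that the only transitions between different parts are one *forward* transition from $V_{i-1}$ to $V_i$ and one *backward* transition from $V_i$ to $V_{i-1}$, for each $1\le i\le\ell$.

An inner part has *two lanes* if it contains two vertex-disjoint paths, one joining its entering forward transition to its leaving forward transition, and the other doing the same for the backward transitions. The *crossing rate* $c$ is the probability, starting from $\mu$, that $s_0\in V_0$ and that the next visit to $V_0\cup V_\ell$ is in $V_\ell$.

**Lemma 5.** *If no inner part has two lanes, then $c\le\mu(V_1\cup\dots\cup V_\ell)/\ell^2$.*

*Proof.* Let $h(y)$ be the probability of reaching $V_\ell$ before $V_0$ from $y$. It equals $0$ on $V_0$, equals $1$ on $V_\ell$, and is harmonic elsewhere. Let the $i$-th forward and backward transitions end at $y_i\in V_i$ and $y_i'\in V_{i-1}$. They have the same stationary probability $\phi_i>0$. For $W=V_0\cup\dots\cup V_{i-1}$, harmonicity and stationarity give

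$$c=\mathbb E_\mu\big[\mathbf 1_{s_0\in W}\,(h(s_1)-h(s_0))\big]=\mathbb E_\mu\big[(\mathbf 1_{s_0\in W}-\mathbf 1_{s_1\in W})\,h(s_1)\big]=\phi_i\big(h(y_i)-h(y_i')\big).$$

We claim that $h(y_i)\le h(y'_{i+1})$ for $0<i<\ell$. Suppose not. Let $X$ be the set of states reachable from $y_i$ along paths on which $h\ge h(y_i)>0$. It avoids $V_0$. If it also avoided $V_\ell$, harmonicity would make the set of maximizers of $h$ in $X$ closed under transitions, contradicting irreducibility.

So there is a simple path from $y_i$ to $V_\ell$ on which $h\ge h(y_i)$. Symmetrically, there is a simple path from $y'_{i+1}$ to $V_0$ on which $h\le h(y'_{i+1})$. These paths are disjoint. The first cannot leave $V_i$ backward, since it would have to revisit $y_i$. Likewise, the second cannot leave $V_i$ forward. Their initial segments are two lanes in $V_i$, a contradiction.

The intervals $[h(y_i'),h(y_i)]\subseteq[0,1]$ therefore have disjoint interiors, and $c\sum_i1/\phi_i\le1$. The Cauchy–Schwarz inequality gives $c\le\sum_i\phi_i/\ell^2$. Finally, $\phi_i\le\mu(V_i)$. □

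We also need an elementary lower bound on deviations.

**Lemma 6.** *Let $W$ be the sum of a $\mathrm{Poisson}(\rho)$ number of independent geometric variables on $\{1,2,\dots\}$ with mean $w$. Then $\mathrm{Var}\,W\le2(\mathbb EW)^2/\rho$, and for $0\le\alpha<1$,*

$$\Pr[W\le(1-\alpha)\mathbb EW]\ge108^{-2}e^{-\alpha^2\rho}.$$

*Proof.* Each summand has second moment in $[w^2,2w^2]$ and fourth moment at most $24w^4$. Thus $X=W-\mathbb EW$ has variance $\sigma^2\in[\rho w^2,2\rho w^2]$, which gives the first claim.

We next show that $\Pr[X\le0]\ge1/108$. If $\rho\le1$, then $\Pr[W=0]\ge1/e$. Otherwise $\mathbb EX^4\le24\rho w^4+3\sigma^4\le27\sigma^4$, and Hölder's inequality gives $\mathbb E|X|\ge\sigma/\sqrt{27}$. As $X$ is centered, $\mathbb E|X|\le2\sigma\Pr[X\le0]^{1/2}$, and the bound follows.

Apply this bound with Poisson mean $(1-\alpha)\rho$. Under that law, the event $W\le(1-\alpha)\rho w$ has probability at least $1/108$. The likelihood ratio of that law with respect to the original one has second moment $e^{\alpha^2\rho}$. The Cauchy–Schwarz inequality gives the second claim. □

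**Theorem 3.** *There are absolute constants $c_0,\varepsilon_0,\delta_0>0$ with the following property. For all integers $H,m\ge8$ there is a finite MDP with an $H$-feasible list of $m$ average constraints, all arising from steady-state specifications, in which every stationary policy satisfies*

$$N_\pi(\varepsilon,\delta)\ge c_0\,\frac{H^2}{\varepsilon^2}\ln\frac m\delta\qquad\text{for all }0<\varepsilon\le\varepsilon_0,\ 0<\delta\le\delta_0 .$$

*Proof.* Put $\theta=108^{-2}e^{-16}$, $\varepsilon_0=\theta/640$ and $\delta_0=\theta/5$.

*The instance.* Let $\ell=\lfloor H/4\rfloor\ge2$ and $k=\lfloor\log_2m\rfloor-1\ge2$. Attach $k$ paths of $\ell$ states each, called legs, to a hub. The only action at the hub enters a uniformly random leg. Within a leg the agent moves one step inward or outward. At the tip it moves inward or stays. For every set $J$ of legs, require their tips to have total frequency exactly $|J|/(2k)$. This gives $2^{k+1}\le m$ average constraints, and we repeat some to obtain $m$.

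From any state, the agent can walk to the hub and then to a uniformly random tip within $2\ell$ steps. It can then spend $H/2$ steps there, rounding at random if $H$ is odd, and avoid all tips afterward. So the specification is $H$-feasible.

*The steady state.* Let $\pi$ be stationary with finite settling time. By the ergodic theorem, every recurrent class meets all constraints within $\varepsilon$. Such a class contains at least two tips, and hence the hub. It is therefore unique. Let $\mu$ be its stationary distribution, let $a_j$ be the mass of tip $j$, and write $a_J=\sum_{j\in J}a_j$. Then

$$\big|a_J-|J|/(2k)\big|\le\varepsilon\qquad\text{for all }J.\tag{7}$$

It follows that $\sum_j|a_j-1/(2k)|\le2\varepsilon$. So at least $3k/4$ legs, and thus at least two, have $a_j\ge1/(4k)$. Call these legs typical.

Apply Lemma 5 to a typical leg $j$, with its states as the singleton parts $V_1,\dots,V_\ell$ and the rest of the class as $V_0$. The resulting crossing rates satisfy $\sum_jc_j\le1/\ell^2$. Sort the typical legs by $c_j$. Call the lower half, rounded down, *slow*, and let $F$ be the set of the others. Both groups have at least $k/4$ legs. Hence $a_F\ge1/16$, and $c^*=\min_{j\in F}c_j$ satisfies $0<c^*\le4/(k\ell^2)$.

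*Fluctuations.* Set

$$\alpha=\frac{320\varepsilon}\theta\le\frac12,\qquad\lambda=\max\Big\{16,\ \frac1{2k}\ln\frac1{4\delta}\Big\},\qquad t=\frac\lambda{\alpha^2c^*}.$$

Start at the hub and observe an independent $\mathrm{Poisson}(t\mu(\mathrm{hub}))$ number of complete excursions from it. Let $N'$ be their total length and $W_j$ their number of visits to tip $j$, and write $W_J=\sum_{j\in J}W_j$.

An excursion enters only one leg, so the $W_j$ are independent by Poisson thinning. For typical $j$, the number of excursions reaching tip $j$ is $\mathrm{Poisson}(tc_j)$, and each makes a geometric number of visits there. Also $\mathbb EW_j=ta_j$.

By Lemma 6, $\mathrm{Var}\,W_F\le2(ta_F)^2\alpha^2/\lambda$. Chebyshev's inequality shows that the event

$$E_1=\{W_F\ge(1-\alpha/2)\,ta_F\}$$

has probability at least $1-8/\lambda\ge1/2$.

Let $J$ be the random set of slow legs with $W_j\le(1-\alpha)ta_j$. By Lemma 6, each slow leg belongs to $J$ independently with probability at least $108^{-2}e^{-\lambda}$. We claim that the event $E_2=\{a_J\ge\theta/32\}$ has probability greater than $2\delta$.

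- If $\lambda=16$, the fraction of slow legs in $J$ has mean at least $\theta$. With probability at least $\theta/2>2\delta$ it is at least $\theta/2$, which implies $E_2$.
- If $\lambda>16$, then all slow legs belong to $J$ with probability at least $e^{-2\lambda k}=4\delta$. This also implies $E_2$.

The events $E_1$ and $E_2$ are independent, so they hold together with probability greater than $\delta$.

*A late violation.* On $E_1\cap E_2$ we have $N'\ge W_F\ge t/32$. Suppose that all constraints held within $\varepsilon$ at time $N'$. By (7), $W_J/N'$ and $W_F/N'$ would be within $2\varepsilon$ of $a_J$ and $a_F$. Since $2\varepsilon=(\alpha/5)(\theta/32)$, both relative errors would be at most $\alpha/5$. Then

$$1-\frac{2\alpha}5\le\frac{1-\alpha/5}{1+\alpha/5}\le\frac{W_J/a_J}{W_F/a_F}\le\frac{1-\alpha}{1-\alpha/2}\le1-\frac\alpha2,$$

a contradiction. So with probability greater than $\delta$, some constraint is violated at a time at least $t/32$. Therefore

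$$N_\pi(\varepsilon,\delta)>\frac t{32}\ge\frac{\lambda k\ell^2}{128\alpha^2}.$$

The theorem follows from $\ell\ge H/8$ and $\lambda k=\Omega(\ln(m/\delta))$. □

Theorem 3 leaves open whether an algorithm could do better on instances that do have a fast stationary policy. We rule this out by a reduction from the following problem, which is **NP-complete** [Fortune *et al.*, 1980].

**Definition 6** (TWO-DISJOINT-PATHS). *Given a directed graph and distinct vertices $o_1,d_1,o_2,d_2$, decide whether there are vertex-disjoint paths from $o_1$ to $d_1$ and from $o_2$ to $d_2$.*

**Theorem 4.** *Fix $\gamma>0$. Given a finite MDP with deterministic transitions, two steady-state specifications and an integer $H$ in unary, it is **NP-hard** to distinguish the following cases:*

- *(a) some deterministic stationary policy has $N_\pi(0,0)\le H$;*
- *(b) every stationary policy has $N_\pi(1/5,1/2)>H^{2-\gamma}$.*

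*Proof.* Take an instance of TWO-DISJOINT-PATHS. We may assume that every vertex can reach $d_1$ or $d_2$, since other vertices can be deleted, and deleting $o_1$ or $o_2$ shows that the answer is negative. Let $g$ be the number of vertices. Put $\ell=(33g)^{\lceil2/\gamma\rceil}$, $w=g\ell$ and $H=16w$. Then $\ell^2/4>H^{2-\gamma}$.

Let $V_1,\dots,V_{\ell-1}$ be copies of the graph, and let $V_0$ and $V_\ell$ be directed paths with $w$ vertices. Add the following edges.

- Forward edges lead from the end of $V_0$ to $o_1$ in $V_1$, from $d_1$ in each copy to $o_1$ in the next, and from $d_1$ in $V_{\ell-1}$ to the start of $V_\ell$.
- Backward edges lead from the end of $V_\ell$ to $o_2$ in $V_{\ell-1}$, from $d_2$ in each copy to $o_2$ in the previous one, and from $d_2$ in $V_1$ to the start of $V_0$.

The actions at a vertex are its outgoing edges. The specifications are $(V_0,[1/4,1])$ and $(V_\ell,[1/4,1])$. The construction has polynomial size.

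Suppose that the disjoint paths exist. Their copies form a simple cycle of length at most $3w$ through all of $V_0$ and $V_\ell$. Follow this cycle, and from every other state follow a shortest path to it, which takes at most $w$ steps. In $N$ steps, each of the two sets is visited at least $(N-w)/3-w$ times. This is at least $N/4$ for all $N\ge H$, so (a) holds.

Suppose that the paths do not exist, and let $\pi$ be stationary with $N=N_\pi(1/5,1/2)$ finite. From every state, with probability at least $1/2$, both $V_0$ and $V_\ell$ are visited during times $1,\dots,N$. In particular, every recurrent class meets both sets.

Restrict the chain to one such class. No inner part has two lanes, so Lemma 5 bounds the crossing rate in each direction by $1/\ell^2$. Visiting both sets requires a crossing that begins at one of the times $1,\dots,N$. From the stationary distribution, this has probability at most $2N/\ell^2$. Hence $N\ge\ell^2/4>H^{2-\gamma}$, and (b) holds. □

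Crossing rates are computable by linear algebra, and a rate above $1/\ell^2$ proves that the disjoint paths exist. An algorithm that returned a policy with settling time at most $H^{2-\gamma}$ in case (a) would therefore decide TWO-DISJOINT-PATHS. Since $n\le H$ in these instances, the exponent 2 of $N^*$ in Corollary 2 cannot be lowered unless **P** = **NP**.

## 7 Discussion

The obstacle identified in [Velasquez, 2019] is that steady-state variables and temporal-logic variables must describe the same policy, which is a bilinear condition. We never impose that condition. The plans from different states may disagree, and Lemma 4 shows that a longer horizon pays for the disagreement. The resulting guarantee can be checked independently of the synthesis, through one linear inequality per state and constraint (Definition 5).

The results have limits. Average constraints are met within a positive tolerance, so exact satisfaction follows only if they are $H$-feasible with slack. The temporal fragment consists of recurring reachability deadlines and does not include arbitrary nested or unbounded formulas. The constants are not optimized, and we do not claim that the dependence on $\varepsilon$ in Corollary 1 is tight.

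The main open question is whether the term $\log n$ in Theorem 2 can be removed, for all initial states at once, by a polynomial-time algorithm. Theorem 1 shows that a policy without this term always exists.

## 8 Conclusion

If average constraints can be met in expectation over $H$ steps from each state separately, then one stationary policy meets them from all states, within $\varepsilon$ and with probability $1-\delta$, after $O(H^2\varepsilon^{-2}\log(2m/\delta))$ steps. For small $\varepsilon$ and $\delta$ this is tight in the worst case. Linear programming attains it up to a logarithmic factor, and the square cannot be avoided efficiently unless **P** = **NP**.

## References

[Akshay *et al.*, 2013] S. Akshay, N. Bertrand, S. Haddad, and L. Hélouët. The steady-state control problem for Markov decision processes. In *QEST*, 2013.

[Atia *et al.*, 2021] G. K. Atia, A. Beckus, I. Alkhouri, and A. Velasquez. Steady-state planning in expected reward multichain MDPs. *Journal of Artificial Intelligence Research*, 72, 2021.

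[Blackwell, 1956] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6, 1956.

[Bordais *et al.*, 2022] B. Bordais, D. Busatto-Gaston, S. Guha, and J.-F. Raskin. Strategy synthesis for global window PCTL. In *ICALP*, 2022.

[Brázdil *et al.*, 2014] T. Brázdil, V. Brožek, K. Chatterjee, V. Forejt, and A. Kučera. Markov decision processes with multiple long-run average objectives. *Logical Methods in Computer Science*, 10(1), 2014.

[Chen *et al.*, 1999] F. Chen, L. Lovász, and I. Pak. Lifting Markov chains to speed up mixing. In *STOC*, 1999.

[Derman, 1970] C. Derman. *Finite State Markovian Decision Processes*. Academic Press, 1970.

[Diaconis and Stroock, 1991] P. Diaconis and D. Stroock. Geometric bounds for eigenvalues of Markov chains. *Annals of Applied Probability*, 1, 1991.

[Fortune *et al.*, 1980] S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10, 1980.

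[Gan and Mandal, 2026] J. Gan and D. Mandal. Subprocess-constrained Markov decision processes. arXiv:2611.21471, 2026.

[Glynn and Ormoneit, 2002] P. W. Glynn and D. Ormoneit. Hoeffding's inequality for uniformly ergodic Markov chains. *Statistics & Probability Letters*, 56, 2002.

[Klaška *et al.*, 2024a] D. Klaška, A. Kučera, V. Kůr, V. Musil, and V. Řehák. Optimizing local satisfaction of long-run average objectives in Markov decision processes. In *AAAI*, 2024.

[Klaška *et al.*, 2024b] D. Klaška, A. Kučera, V. Kůr, V. Musil, and V. Řehák. Multiple mean-payoff optimization under local stability constraints. arXiv:2412.13369, 2024.

[Křetínský, 2021] J. Křetínský. LTL-constrained steady-state policy synthesis. In *IJCAI*, 2021.

[Mannor and Tsitsiklis, 2005] S. Mannor and J. N. Tsitsiklis. On the empirical state-action frequencies in Markov decision processes under general policies. *Mathematics of Operations Research*, 30(3), 2005.

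[Olesker-Taylor and Zanetti, 2021] S. Olesker-Taylor and L. Zanetti. Geometric bounds on the fastest mixing Markov chain. arXiv:2111.05816, 2021.

[Shimkin and Shwartz, 1993] N. Shimkin and A. Shwartz. Guaranteed performance regions in Markovian systems with competing decision makers. *IEEE Transactions on Automatic Control*, 38, 1993.

[Strotz, 1955] R. H. Strotz. Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies*, 23, 1955.

[Velasquez, 2019] A. Velasquez. Steady-state policy synthesis for verifiable control. In *IJCAI*, 2019.

[Ville, 1939] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
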